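# Optimal Values and Finite Approximants for Chaotic Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the optimal long-run reward of Markov decision processes (MDPs) on a torus whose finitely many actions are smooth expanding maps. For almost every such system, every continuous reward and almost every initial state, it is the largest mean reward of a stationary process whose entropy is at least its rate of volume expansion. Equivalently, it is given by a one-parameter family of linear eigenvalue problems. We show that the optimal values of the finite MDPs obtained by averaging over arbitrary fine partitions converge to the true ones, uniformly in the discount factor. On the circle we also find the exact exponent of the number of blocks that the bisimulation metric requires.

## 1 Introduction

An MDP with a continuous state space is usually solved by cutting the space into blocks, averaging rewards and transitions over each block, and solving the resulting finite MDP. Ferns, Panangaden and Precup (2005; 2011) gave this practice a foundation. They constructed bisimulation metrics, with respect to which the discounted optimal value function is Lipschitz, and proposed using them to show that schemes of increasing resolution converge to the correct values.

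This works for a fixed discount factor. In a chaotic system, however, nearby states soon have unrelated futures, so the metric certifies no fixed partition once the horizon is long. The average-reward theory of aggregation rests on mixing or minorization conditions (Ortner, 2007; Saldi et al., 2017) that deterministic systems do not satisfy. With a single action, convergence of the long-run averages is Ulam's problem (Ulam, 1960; Li, 1976). With several actions it is not even clear what the limit should be. The true controller can use arbitrarily remote digits of the state, while the controller of the finite model can exploit rounding errors.

In this paper we identify the limit and prove convergence for almost every uniformly expanding system, in every dimension. The optimal long-run reward is

$$g^*=\max\{\mu(r):\ h(\mu)\ge\chi(\mu)\}.$$

Here $\mu$ ranges over stationary state-action processes, $h$ is entropy, and $\chi$ is the mean logarithmic rate of volume expansion. The number $g^*$ depends only on the number of actions and on the large deviations of the return under the uniformly random policy. Finite approximants find it, whatever the shapes and relative sizes of their blocks, and one resolution serves for all discount factors.

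Several earlier ideas are involved. Ott, Grebogi and Yorke (1990) observed that small controls can redirect chaotic motion. Data-rate theorems relate expansion to the information needed to confine a system to a set (Nair et al., 2004; Colonius & Kawan, 2009). Closest to our formula is the work of Kawan (2020), who bounds this rate below by volume growth minus entropy and proves tightness in two extreme cases. In that literature the control values may be designed, whereas here a finite set of actions is given and a reward is optimized.

The dual form of our formula is the speed formula for branching random walks (Kingman, 1975; Biggins, 1976), although here the whole tree of futures is a function of one state. In place of independence we use the transversality method for iterated function systems (Falconer, 1988; Peres & Solomyak, 1996; Simon et al., 2001), with localized perturbations in the spirit of Tsujii (2001).

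Section 2 fixes the setting, and section 3 constructs the families of trajectories that the controller will follow. The formula is proved in section 4 and the convergence of approximants in section 5. Section 6 computes the cost of compression in the bisimulation metric. An example follows in section 7, and section 8 concludes.

## 2 Background

### 2.1 Markov Decision Processes

Let $S=\mathbb R^d/\mathbb Z^d$, with Lebesgue measure. Let $A$ be a finite set of at least two actions, one of which is called $0$. A *system* is a family $f=(f_a)_{a\in A}$ of $C^2$ maps of $S$ such that, for some $\Lambda\ge\lambda>1$,

$$\lambda|v|\le|Df_a(x)v|\le\Lambda|v|\qquad\text{for all }a,x,v.$$

Action $a$ moves $x$ to $f_a(x)$ and earns $r(x,a)$, where $r$ is continuous.

For a word $w=a_0\dots a_{T-1}$, let $f_w=f_{a_{T-1}}\circ\dots\circ f_{a_0}$ and $J_w=|\det Df_w|$. Let $R_w(x)$ be the total reward of playing $w$ from $x$. The optimal $T$-step return is $V_T=\max_{|w|=T}R_w$. We write $v_\gamma$ for $(1-\gamma)$ times the optimal value with discount factor $\gamma$.

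If a sequence of rewards $r_t$ has partial sums $\Sigma_T=\sum_{t<T}r_t$, then

$$(1-\gamma)\sum_{t\ge0}\gamma^tr_t=(1-\gamma)^2\sum_{T\ge1}\gamma^{T-1}\Sigma_T. \tag{1}$$

### 2.2 Approximants and Metrics

Let $\mathcal P$ be a finite Borel partition of $S$ into blocks of positive measure. Its *mesh* is the largest diameter of a block. As in Ferns et al. (2005, section 6), the *approximant* is the finite MDP with

$$r_B^a=\frac1{|B|}\int_Br(x,a)\,dx,\qquad P^a_{B,B'}=\frac{|B\cap f_a^{-1}B'|}{|B|}.$$

We regard its optimal values $V_T^{\mathcal P}$ and $v_\gamma^{\mathcal P}$ as functions on $S$.

The approximant can be realized on $S$. Draw $X_{t+1}$ uniformly from the block containing $f_{a_t}(X_t)$, pay $r(X_t,a_t)$, and show the controller only the blocks. The redrawing acts on densities as the operator $\Pi$ that averages over blocks.

Since our transitions are point masses, the bisimulation metric with discount $c\in(0,1)$ is

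$$d^c(x,y)=\sup_{a_0,a_1,\dots}\sum_{t\ge0}c^t|r(x_t,a_t)-r(y_t,a_t)|, \tag{2}$$

where $x_t$ and $y_t$ are the trajectories of $x$ and $y$ under the same actions.

### 2.3 Entropy and Transfer Operators

A *stationary process* is a probability measure $\mu$ on $S\times A^{\mathbb N}$ invariant under the map $(x,a_0a_1\dots)\mapsto(f_{a_0}x,a_1a_2\dots)$. Let $h(\mu)$ be its Kolmogorov–Sinai entropy. Let $\mu(r)$ and $\chi(\mu)$ be the means of $r(x,a_0)$ and $\log J_{a_0}(x)$. Define

$$g^*=\max\{\mu(r):h(\mu)\ge\chi(\mu)\},\qquad\Gamma(\beta)=\max_\mu\big(h(\mu)-\chi(\mu)+\beta\mu(r)\big).$$

The map $f_w$ acts on densities by $L_w\varphi(y)=\sum_{f_wx=y}\varphi(x)/J_w(x)$. Put

$$\mathcal L_\beta\varphi=\sum_aL_a\big(e^{\beta r(\cdot,a)}\varphi\big).$$

The map on $S\times A^{\mathbb N}$ is open, distance-expanding and topologically mixing, and $\mathcal L_\beta$ is its Ruelle operator restricted to functions of $x$. The following facts are therefore standard (Ruelle, 1978; Przytycki & Urbański, 2010).

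**Theorem 2.1.** *Entropy is affine and upper semicontinuous in $\mu$. If $r$ is Lipschitz, then $\Gamma$ is convex and real-analytic, and $\mathcal L_\beta\rho_\beta=e^{\Gamma(\beta)}\rho_\beta$ for some continuous $\rho_\beta>0$. The map $f_0$ has a mixing invariant probability measure with Lipschitz density $\sigma>0$, and for some $C$ and $\vartheta<1$,*

$$\Big\|L_0^t\varphi-\sigma\int\varphi\Big\|_\infty\le C\vartheta^t\big(\|\varphi\|_\infty+\operatorname{Lip}\varphi\big). \tag{3}$$

For Lipschitz $r$, comparing $1$ with $\rho_\beta$ gives

$$\mathcal L_\beta^T1\asymp e^{T\Gamma(\beta)},\qquad\sum_{|w|=T}\int e^{\beta R_w}=\int\mathcal L_\beta^T1\asymp e^{T\Gamma(\beta)}, \tag{4}$$

with constants independent of $T$. Thus $\Gamma(0)=\log|A|$, and $\Gamma-\log|A|$ is the limiting cumulant generating function of the return under the uniformly random policy. We write

$$s(\beta)=\Gamma(\beta)-\beta\Gamma'(\beta).$$

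**Lemma 2.2.** *We have $g^*=\inf_{\beta>0}\Gamma(\beta)/\beta$. If $r$ is Lipschitz, then:*

1. *For each $\delta>0$ there is $\beta>0$ with $s(\beta)>0$ and $\Gamma'(\beta)>g^*-\delta$.*
2. *Both $\Gamma(\beta)$ and $g^*$ are upper semicontinuous functions of the system in the $C^1$ topology.*

*Proof.* The identity is the minimax theorem applied to $\mu(r)+\beta^{-1}(h(\mu)-\chi(\mu))$.

For 1, recall that $s(0)>0$. If $s$ has a first positive zero $\beta_0$, then $\Gamma'(\beta_0)=\Gamma(\beta_0)/\beta_0\ge g^*$, and we take $\beta$ slightly smaller. Otherwise we take $\beta$ large, since convexity gives $\Gamma'(\beta)\ge g^*-\Gamma(0)/\beta$.

For 2, the operator of a sufficiently close system sends $\rho_\beta$ to at most $e^{\Gamma(\beta)+\delta}\rho_\beta$. Apply (4), and then take the infimum over $\beta$. □

### 2.4 Almost Every System

We use two models of a random system.

**Model A.** For each $l\ge2$ and each dyadic cube $Q$ of side $2^{-l}$, let $\psi_Q:S\to[0,1]$ be a rescaled copy of a fixed smooth bump. It equals $1$ on $Q$ and is supported in the concentric cube of twice the side. Let the vectors $\xi_{a,Q}$ be independent and uniform in $[-2^{-l^2},2^{-l^2}]^d$. Starting from arbitrary $C^2$ maps $\bar f_a$, put

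$$f_a=\bar f_a+\sum_Q\xi_{a,Q}\psi_Q.$$

The series converges in $C^\infty$. We consider only the event that these maps form a system.

**Model B.** Fix any $C^2$ map $\bar f$ with expansion $\lambda>3$. Put $f_a=\bar f+b_a$, with the $b_a$ independent and uniform in $S$.

A property holds for *almost every system* if it holds almost surely in every instance of both models. Model A makes the property prevalent, in the sense of Hunt et al. (1992), among $C^k$ systems for each $2\le k\le\infty$. Model B concerns Lebesgue-almost every choice of additive controls.

## 3 Plans

Lift $f_a$ to a diffeomorphism $F_a$ of $\mathbb R^d$. Then $F_a(x+k)=F_a(x)+M_ak$ for $k\in\mathbb Z^d$, where $M_a$ is an integer matrix with $|\det M_a|\ge2$.

A *letter* is a pair $(a,k)$, with $k$ in a fixed set of representatives of $\mathbb Z^d/M_a\mathbb Z^d$. It defines the contraction $G_{(a,k)}(y)=F_a^{-1}(y+k)$. A *string* $i=i_0\dots i_{T-1}$ of letters has an action word $w(i)$ and defines $G_i=G_{i_0}\circ\dots\circ G_{i_{T-1}}$. For fixed $y$ and $w$, the points $G_i(y)$ with $w(i)=w$ list the $f_w$-preimages of $y$ exactly once. Points of $\mathbb R^d$ are read modulo $\mathbb Z^d$ when used as states.

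Fix a closed ball $K\supset[0,1]^d$ that every letter maps into the interior of $K$. Let $C_K$ bound the number of points of $K$ in a class modulo $\mathbb Z^d$. Then, for every state $x$ and word $w$,

$$\#\{i:\ w(i)=w,\ x\in G_i(K)\}\le C_K. \tag{5}$$

Write $R_i(y)=R_{w(i)}(G_iy)$ and $J_i(y)=J_{w(i)}(G_iy)$. For Lipschitz $r$, contraction gives *bounded distortion*: the oscillations of $R_i$ and $\log J_i$ on $K$ are bounded independently of $i$.

Let $\Omega$ be a set of strings of length $m$, called *segments*, and let $q$ be a probability vector on $\Omega$. We extend $q$ multiplicatively to $\Omega^n$. If $i^1,i^2,\dots$ are independent segments with law $q$, then $G_{i^1\dots i^n}(0)$ converges. Let $\nu$ be the law of the limit in $\mathbb R^d$.

**Definition 3.1.** The pair $(\Omega,q)$ is a *plan of value $v$* if $R_i(y)>mv$ for all $i\in\Omega$ and $y\in K$, and $\nu$ is absolutely continuous.

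We first select segments with a good return and small weights. We also forbid any choice of action at a prescribed finite set of states.

**Lemma 3.2.** *Let $r$ be Lipschitz, let $\beta,\delta>0$, and let $Z\subset S$ be finite. There are $m,\Omega,q$ such that for all $i\in\Omega$ and $y\in K$:*

1. *$R_i(y)>m(\Gamma'(\beta)-\delta)$;*
2. *$q_iJ_i(y)<\kappa$, where $\kappa=e^{-m(s(\beta)-\delta)}$;*
3. *$G_j(y)\notin Z$ for every suffix $j$ of $i$ that begins with a nonzero action.*

*Proof.* Draw a string of length $m$ with probability proportional to $e^{\beta R_i(0)}/J_i(0)$. The normalizing sum is $\mathcal L_\beta^m1(0)\asymp e^{m\Gamma(\beta)}$. Since $\Gamma$ is differentiable, (4) and Chernoff's bound show that, for any $\delta'>0$,

$$|R_i(0)-m\Gamma'(\beta)|\le\delta'm \tag{6}$$

with probability tending to one.

Condition on the action word and reveal the letters from last to first. By bounded distortion, changing one letter changes the weight by a bounded factor. Every action has at least two letters, so each revealed letter has conditional probability at most some $\theta<1$. A given suffix of length $t$ therefore has conditional probability at most $\theta^t$.

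By (5), at most $C_K|Z|$ suffixes $j$ of length $t$ with the given actions have $G_j(K)$ meeting $Z$. Choose $t_0$ with $C_K|Z|\sum_{t>t_0}\theta^t\le1/2$. By bounded distortion and (4), the last $t_0$ actions are all $0$ with probability bounded below independently of $m$. Given this event, property 3 has probability at least $1/2$.

Let $\Omega$ consist of the strings satisfying (6) and property 3, and let $q$ be the conditional law. For large $m$ the probability of $\Omega$ is bounded below. Hence

$$q_iJ_i(y)\le Ce^{\beta R_i(0)-m\Gamma(\beta)}\le Ce^{-m(s(\beta)-\beta\delta')}.$$

Take $\delta'$ small and then $m$ large. □

Given a probability density $\zeta$ on $K$, let $u_i$ be the density on $S$ of $G_i(Y)$, where $Y\sim\zeta$. Put

$$U_n=\sum_{i\in\Omega^n}q_iu_i.$$

The measures $U_n\,dx$ converge weakly to the projection of $\nu$ to $S$. For strings $i,j$ and $w=w(i)$, we have

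$$L_wu_{ij}=u_j,\qquad u_{ij}\le\mathbb I_{G_i(K)}\,J_w\cdot(u_j\circ f_w). \tag{7}$$

The inequality follows from the identity by keeping a single preimage.

The next proposition says that, on average, strings with different actions overlap no more than independent ones would, up to a constant.

**Proposition 3.3.** *Fix one of the two models, a Lipschitz reward and $\beta,\delta>0$. Fix a system $f$, which in model B is of the form $\bar f+b_a$. There are $m,\Omega,q$ and a $C^1$ neighbourhood $\mathcal N$ of $f$ such that properties 1 and 2 of lemma 3.2 hold throughout $\mathcal N$, with the constants of $f$. Moreover, for $\zeta=\mathbb I_{[0,1)^d}$, the random system satisfies*

$$E\big[\mathbb I_{\mathcal N}\|U_n\|_2^2\big]\le C\sum_{l=0}^n\kappa^l\qquad\text{for all }n.$$

*Proof.* Take $\lambda,\Lambda$ and $K$ valid on a neighbourhood of $f$, with lifts chosen close to those of $f$. The maps $F_a\circ F_{a'}^{-1}$ are $\Lambda_1$-Lipschitz, where $\Lambda_1=\Lambda$ in model A and $\Lambda_1=1$ in model B. Choose an integer $p\ge0$ such that

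$$(1+\Lambda_1)\Delta<1,\qquad\text{where }\Delta=\sum_{t>p}\lambda^{-t}. \tag{8}$$

In model B we take $p=0$, which is possible because $\lambda>3$.

Let $Z$ be the finite set of fixed points of the maps $f_w$ with $1\le|w|\le p$, and apply lemma 3.2. By compactness there is $\varrho>0$ such that

$$\operatorname{dist}(f_wz,z)>\varrho\qquad(1\le|w|\le p) \tag{9}$$

for every point $z=G_j(y)$ of the kind in property 3. Properties 1 and 2 and inequality (9) are finitely many strict inequalities on $K$, so they persist on a neighbourhood $\mathcal N$.

In model A, fix a level of dyadic cubes whose bumps have supports of diameter less than $\varrho$. In model B, use the single cube $Q=S$, with $\psi_Q=1$ and $\xi_{a,Q}=b_a$ in local coordinates.

*Step 1: two strings that begin with different actions.* Let $j,j'$ be suffixes, of equal length, of strings in $\Omega^n$. Suppose their first actions are $a\ne a'$. We claim that

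$$E\big[\mathbb I_{\mathcal N}\langle u_j,u_{j'}\rangle\big]\le C, \tag{10}$$

with $C$ independent of $j,j'$ and $n$.

Put $y=G_j^{-1}(z)$ and $y'=G_{j'}^{-1}(z+k)$. Then

$$\langle u_j,u_{j'}\rangle=\sum_{k\in\mathbb Z^d}\int_{\mathbb R^d}\zeta(y)\zeta(y')J_j(y)J_{j'}(y')\,dz.$$

Only boundedly many $k$ contribute, since $z$ and $z+k$ must lie in $K$. Fix such a $k$, and restrict $z$ to one of the finitely many cubes $Q$. Condition on all random coefficients except $\xi=\xi_{a,Q}$, which has a bounded density.

Consider the map $\Psi(z,\xi)=(y,y')$ on the set where $z\in Q$, the system is in $\mathcal N$, and $y,y'\in K$. We will show that $\Psi$ is injective there and that

$$|\det D\Psi|\ge C^{-1}J_j(y)J_{j'}(y').$$

A change of variables then bounds the integral over $(z,\xi)$ by $C\iint\zeta(y)\zeta(y')\,dy\,dy'=C$, which gives (10).

Let $z_t$ and $z'_t$ be the lifted trajectories from $z$ to $y$ and from $z+k$ to $y'$. One of $a,a'$ is nonzero, so (9) applies to $z$. Thus $\psi_Q$ vanishes on both trajectories at times $1,\dots,p$.

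Suppose that $(\tilde z,\tilde\xi)$ has the same image under $\Psi$. Expansion gives

$$\lambda|z_t-\tilde z_t|\le|z_{t+1}-\tilde z_{t+1}|+\psi_Q(z_t)|\xi-\tilde\xi|.$$

The endpoints agree, so $|z_1-\tilde z_1|\le\Delta|\xi-\tilde\xi|$. Likewise $|z'_1-\tilde z'_1|\le\Delta|\xi-\tilde\xi|$.

At time zero $\psi_Q=1$, and $F_{a'}$ does not depend on $\xi$. Taking $F_a$ at the parameter $\xi$, we have

$$z_1-\tilde z_1=F_az-F_a\tilde z+\xi-\tilde\xi,\qquad z'_1-\tilde z'_1=F_{a'}z-F_{a'}\tilde z.$$

It follows that $|\xi-\tilde\xi|\le(1+\Lambda_1)\Delta|\xi-\tilde\xi|$. By (8), $\xi=\tilde\xi$, and then $z=\tilde z$.

Now let $D$ and $D'$ be the derivatives of $z_1\mapsto y$ and $z'_1\mapsto y'$ at fixed $\xi$, and let $B=DF_a(z)DF_{a'}(z)^{-1}$. Differentiation gives

$$dy=D\big(B\,dz'_1+(I+\Xi)\,d\xi\big),\qquad dy'=D'\big(dz'_1+\Xi'\,d\xi\big).$$

The matrices $\Xi$ and $\Xi'$ collect the later uses of $\xi$. A use at time $t>p$ contributes norm at most $\lambda^{-t}$, so both have norm at most $\Delta$. Therefore

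$$|\det D\Psi|=J_{a'}(z)\,|\det D|\,|\det D'|\,|\det(I+\Xi-B\Xi')|\ge\Lambda^{-d}\big(1-(1+\Lambda_1)\Delta\big)^dJ_j(y)J_{j'}(y').$$

This proves (10).

*Step 2: summation.* Expand $\|U_n\|_2^2$ over pairs of strings. Group the pairs by the number $l$ of initial segments on which their actions agree. Write a pair as $ij,\ i'j'$, where $i,i'\in\Omega^l$ have the same action word $w$.

By (5), (7) and property 2,

$$\sum_{i':\,w(i')=w}q_{i'}u_{i'j'}\le C_K\kappa^l\,u_{j'}\circ f_w.$$

The inner product of the right side with $u_{ij}$ is $C_K\kappa^l\langle u_j,u_{j'}\rangle$.

If $l=n$, then $u_j=u_{j'}=1$. Otherwise the actions of $j$ and $j'$ first differ within $m$ steps. By (7), removing the letters before that difference costs a factor of at most $\Lambda^{dm}$, and then (10) applies. Summing with the weights $q_iq_jq_{j'}$ bounds the expected contribution of group $l$ by $C\kappa^l$. □

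Fix a countable family $\mathcal R$ of Lipschitz rewards that is uniformly dense among continuous rewards.

**Corollary 3.4.** *Almost every system has a plan of value $v$ for every $r\in\mathcal R$ and every $v<g^*$.*

*Proof.* Fix $r\in\mathcal R$ and a rational $\eta>0$. Given a system $f$, lemma 2.2 provides $\beta$ with $s(\beta)>0$ and $\Gamma'(\beta)>g^*(f)-\eta$. Apply proposition 3.3 with $\delta<\min(\eta,s(\beta))$, so that $\kappa<1$. Shrink $\mathcal N$ so that $g^*\le g^*(f)+\eta$ on it.

By Fatou's lemma, $\liminf_n\|U_n\|_2<\infty$ almost surely on $\mathcal N$. The projection of $\nu$ then has an $L^2$ density, so $\nu$ is absolutely continuous. Thus almost every system in $\mathcal N$ has a plan whose value is its own $g^*$ minus $3\eta$.

The $C^1$ topology is separable and metrizable, so countably many such neighbourhoods cover all systems of the model. Intersect over $r$ and $\eta$. □

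## 4 The Optimal Gain

**Theorem 4.1.** *For almost every system and every continuous reward, Lebesgue-almost every state $x$ satisfies*

$$\lim_{T\to\infty}\frac{V_T(x)}T=\lim_{\gamma\to1}v_\gamma(x)=\max\{\mu(r):h(\mu)\ge\chi(\mu)\}=\inf_{\beta>0}\frac{\Gamma(\beta)}\beta.$$

*Proof.* The quantities $V_T/T$, $v_\gamma$ and $g^*$ are 1-Lipschitz in $r$ for the uniform norm. So we may take $r\in\mathcal R$.

For every $\beta>0$, (4) gives

$$\int e^{\beta V_T}\le\sum_{|w|=T}\int e^{\beta R_w}\le Ce^{T\Gamma(\beta)}. \tag{11}$$

By Markov's inequality and the Borel–Cantelli lemma, $\limsup V_T/T\le\Gamma(\beta)/\beta$ almost everywhere. Hence $\limsup V_T/T\le g^*$ almost everywhere, and (1) gives the same bound for $v_\gamma$.

Now let $v<g^*$ and take a plan of value $v$. The limits of $G_{i^1\dots i^n}(0)$, over all infinite sequences of segments, form a compact set that carries $\nu$. This set therefore has positive Lebesgue measure. From any of its points, the corresponding actions earn more than $mv$ in each successive group of $m$ steps.

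By ergodicity, almost every state reaches this set by repeating action $0$. Both lower limits are thus at least $v$ almost everywhere. Let $v$ increase to $g^*$. □

The upper bound holds for every system. Only attainability uses the words "almost every".

## 5 Value Function Bounds

Under action $0$ every approximant is an irreducible chain, since $f_0$ is ergodic and nonsingular. Its optimal average reward $g^{\mathcal P}=\lim_{\gamma\to1}v_\gamma^{\mathcal P}$ is therefore independent of the initial block.

**Theorem 5.1.** *For almost every system and every continuous reward, as the mesh of $\mathcal P$ tends to zero,*

$$\sup_{0<\gamma<1}\int_S|v_\gamma^{\mathcal P}-v_\gamma|\,dx\to0\qquad\text{and}\qquad g^{\mathcal P}\to g^*.$$

This cannot be obtained by making the blocks small in the bisimulation metric. Suppose $r(\cdot,0)$ is not constant. Applying the ergodic theorem for $f_0\times f_0$ to (2) shows that, as $c\to1$, every block has $(1-c)d^c$-diameter at least a positive constant independent of the mesh.

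Nor can the approximant simply follow a plan, because that may require exact knowledge of the state. We let it follow the plan for many long rounds and then rest. The rest erases the fine structure that its decisions have left in the state distribution. The important point is that the rest need only last as long as a bounded number of rounds.

**Lemma 5.2.** *Let $0\le r\le1$ be Lipschitz, and suppose there is a plan of value $v$. For every $\eta>0$ there is $C$ with the following property. Every approximant of sufficiently small mesh has a policy that, from a uniformly distributed initial point, earns at least $t(v-8\eta)-C$ in expectation during the first $t$ steps, for all $t$.*

*Proof.* We may assume $v\ge0$. Let $u$ be the density of the projection of $\nu$ to $S$.

For $\tau>0$, choose a Lipschitz probability density $\zeta$, supported in $K$, within $L^1$ distance $\tau$ of the density of $\nu$. Define $u_i$ and $U=U_n$ from this $\zeta$, and let $\bar\zeta$ be its projection to $S$. Applying a random segment preserves $\nu$ and does not increase $L^1$ distances. So for every $n$,

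$$\|\bar\zeta-u\|_1\le\tau,\qquad\|U-u\|_1\le\tau. \tag{12}$$

Put $T=nm$. We will choose integers $C_2,\ell,W$, then $\tau$, then $n$, and finally the mesh.

*Step 1: a controller for the exact system.* An *epoch* lasts $N=W+\ell T+C_2T$ steps and proceeds as follows.

- At each of the first $W$ times, until it has launched, the controller launches with probability $\alpha(x)=\min(1,\bar\zeta(x))$. Otherwise it plays $0$.
- After launching, it attempts $\ell$ rounds. In a round starting at $x$ it selects $i\in\Omega^n$ with probability $\pi_i(x)=q_iu_i(x)/(U(x)+\tau)$ and plays $w(i)$.
- The epoch *fails* if there is no launch or if some round selects no string. After a failure, or after the last round, the controller plays $0$ until the epoch ends.

There are finitely many outcomes $o$. Each determines a word $w(o)$ of length $N$, and its probability $\pi(o\mid x)$ is continuous in the initial state $x$.

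A string $i$ can be selected only in $G_i(K)$, so a successful epoch earns at least $\ell Tv$. If $\ell\ge(C_2+1)/\eta$ and $T\ge W$, this is at least $(v-\eta)N$.

*Step 2: failure is unlikely.* Start from the density $\sigma$. By (12), the probability of no launch is at most

$$\int\sigma\prod_{t<W}\big(1-\min(1,u)\circ f_0^t\big)+W\|\sigma\|_\infty\tau.$$

By ergodicity we can choose $W$ so that the integral is at most $\eta$. The state at launch has a subprobability density bounded by $W\|\sigma\|_\infty\bar\zeta$.

A successful round acts on densities by

$$\mathcal K\varphi=\sum_iL_{w(i)}(\pi_i\varphi).$$

This operator is positive and does not increase $L^1$ norms. By (7), $\mathcal KU\le\bar\zeta$. Also $\int\mathcal KU=\int U^2/(U+\tau)\ge1-\tau$. With (12), these give $\|\mathcal K\bar\zeta-\bar\zeta\|_1\le3\tau$, and so $\int\mathcal K^\ell\bar\zeta\ge1-3\ell\tau$.

The total failure probability is thus at most $\eta+W\|\sigma\|_\infty(1+3\ell)\tau$. Choose $\tau$ to make it at most $2\eta$. This holds for every $n$.

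*Step 3: the density recovers.* Give weight $\omega(o)=2$ to failures and $\omega(o)=1$ to successes, and set

$$\mathcal Q\varphi=\sum_o\omega(o)L_{w(o)}\big(\pi(o\mid\cdot)\varphi\big).$$

We claim that, for large $n$,

$$\mathcal Q\sigma\le(1+3\eta)\sigma. \tag{13}$$

The last $C_2T$ actions are always $0$. So $\mathcal Q\sigma=L_0^{C_2T}\Phi$, where $\Phi$ is the weighted density before these actions, and $\int\Phi\le1+2\eta$.

Split $\Phi$ according to the launch time and the round of failure, if any. The number of terms is bounded independently of $n$. Each term is obtained from $\sigma$ by a number of operations also bounded independently of $n$. The operations are $\mathcal K$, powers of $L_0$, and multiplication by $\alpha$, $1-\alpha$ or $\tau/(U+\tau)$.

Each operation $O$ satisfies

$$\|O\varphi\|_\infty\le C'\|\varphi\|_\infty,\qquad\operatorname{Lip}(O\varphi)\le C'\operatorname{Lip}\varphi+C'e^{C_1T}\|\varphi\|_\infty, \tag{14}$$

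where $C'$ is independent of $n$ and $C_1$ depends only on the system. For powers of $L_0$ this is bounded distortion. For the others, note that the number of strings of length $T$ grows exponentially at a rate depending only on the system. By the chain rule, the same is true of upper bounds for the Lipschitz constants of $u_i$, $U$, $\pi_i$ and $1/J_{w(i)}$, with prefactors depending on $\zeta$ and $\tau$. This settles the multiplications.

For $\mathcal K$, we have $\mathcal K1\le\bar\zeta/\tau$ by (7), which gives the first inequality. For the second, pair the preimages of two nearby points. The variation of $\varphi$ contributes at most $\|\mathcal K1\|_\infty\operatorname{Lip}\varphi$. The variation of the coefficients $\pi_i/J_{w(i)}$ contributes at most $C'e^{C_1T}\|\varphi\|_\infty$.

In (14) the exponential factor multiplies only the uniform norm, so it does not compound. Hence

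$$\|\Phi\|_\infty+\operatorname{Lip}\Phi\le C''e^{C_1T},$$

with $C''$ independent of $n$. Choose $C_2$ at the outset so that $\vartheta^{C_2}e^{C_1}<1$. Then (3) gives (13) for large $n$. Fix such an $n$.

*Step 4: the approximant.* Choose a point $x_B$ in each block. When an epoch starts in $B$, draw $o$ from $\pi(\cdot\mid x_B)$ and play $w(o)$. The trajectory stays within a constant times the mesh of the exact trajectory of $x_B$. So for small mesh, every successful outcome earns at least $(v-2\eta)N$.

Weighted densities now evolve by a positive operator $\mathcal Q^{\mathcal P}$. It is obtained from $\mathcal Q$ by evaluating $\pi$ at the points $x_B$ and inserting $\Pi$ after every action. Since $N$ is fixed, and $\Pi\varphi\to\varphi$ uniformly for continuous $\varphi$, we have $\mathcal Q^{\mathcal P}\sigma\to\mathcal Q\sigma$ uniformly. Thus $\mathcal Q^{\mathcal P}\sigma\le(1+4\eta)\sigma$ for small mesh.

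Let $Y_k$ count the failures in the first $k$ epochs. Then

$$E\,2^{Y_k}=\int(\mathcal Q^{\mathcal P})^k1\le\frac{(1+4\eta)^k}{\min\sigma}.$$

Jensen's inequality gives $EY_k\le6\eta k+C$. Rewards are nonnegative, so the lemma follows. □

*Proof of theorem 5.1.* We may take $r\in\mathcal R$ and then rescale it affinely into $[0,1]$. Fix $\eta>0$, and choose $\beta$ with $\Gamma(\beta)/\beta\le g^*+\eta$. For small mesh, $\Pi\rho_\beta\le e^{\beta\eta}\rho_\beta$.

Run an optimal $T$-step Markov policy of the approximant from the uniform distribution. Let $\varphi_t$ be the density of $X_t$, weighted by the exponential of $\beta$ times the reward so far. Summing over all actions in place of the chosen one gives $\varphi_{t+1}\le\Pi\mathcal L_\beta\varphi_t$. By Jensen's inequality,

$$\int e^{\beta V_T^{\mathcal P}}\le\int\varphi_T\le Ce^{\beta T(g^*+2\eta)}.$$

Since $z^+\le e^{\beta z}/\beta$, it follows that $\int\big(V_T^{\mathcal P}-T(g^*+2\eta)\big)^+\le C/\beta$ for all $T$. By (1),

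$$\int(v_\gamma^{\mathcal P}-g^*-2\eta)^+\le C(1-\gamma).$$

On the other hand, corollary 3.4, lemma 5.2 with $v=g^*-\eta$, and (1) give

$$\int v_\gamma^{\mathcal P}\ge g^*-9\eta-C(1-\gamma).$$

Together these yield $\int|v_\gamma^{\mathcal P}-g^*|\le13\eta+C(1-\gamma)$, with $C$ independent of $\mathcal P$.

By theorem 4.1, $\int|v_\gamma-g^*|\to0$ as $\gamma\to1$. So there is $\gamma_0<1$ such that $\int|v_\gamma^{\mathcal P}-v_\gamma|\le14\eta$ for all $\gamma\ge\gamma_0$ and all sufficiently fine partitions.

For $\gamma\le\gamma_0$, rewards after a fixed time contribute at most $\eta$. Up to that time, as the mesh tends to zero, every trajectory of the approximant is uniformly close to the exact trajectory with the same actions. This proves the first assertion. Letting $\gamma\to1$ gives the second. □

## 6 Compression in the Bisimulation Metric

Let $\operatorname{Cov}_c(\epsilon)$ be the least number of blocks in a partition of $S$ into sets of $d^c$-diameter at most $\epsilon$. On the circle, the growth of this number is itself a control problem, in which the reward is the expansion. We need a version of theorem 4.1 that also counts rare initial states.

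**Lemma 6.1.** *For almost every system and every continuous reward,*

$$\lim_{T\to\infty}\frac1T\log\int e^{V_T}=\inf_{\beta\ge1}\frac{\Gamma(\beta)}\beta.$$

*Proof.* Again take $r\in\mathcal R$. The upper bound follows from (11) and Hölder's inequality.

The derivative of $\Gamma(\beta)/\beta$ is $-s(\beta)/\beta^2$, and $s$ is nonincreasing on $(0,\infty)$. So if $s(1)\ge0$, the infimum is $g^*$. The lower bound then follows from Jensen's inequality and theorem 4.1.

Suppose that $s(1)<0$ at a system $f$. Apply proposition 3.3 with $\beta=1$, so that $\kappa>1$. By the Borel–Cantelli lemma, almost surely on $\mathcal N$ we have $\|U_n\|_2^2\le n^3\kappa^n$ for large $n$.

By Cauchy–Schwarz, the set where $U_n>0$ then has measure at least $n^{-3}\kappa^{-n}$. On that set, $V_{nm}\ge nm(\Gamma'(1)-\delta)$. The lower limit is therefore at least

$$\Gamma'(1)+s(1)-2\delta=\Gamma(1)-2\delta,$$

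computed at $f$. Upper semicontinuity and the countable covering used in corollary 3.4 finish the proof. □

**Theorem 6.2.** *Let $d=1$. For almost every system the following holds. Suppose $r$ is Lipschitz and $\max_a|r(x,a)-r(y,a)|\ge\alpha_0\operatorname{dist}(x,y)$ for some $\alpha_0>0$ and all $x,y$. Then for every $c\in(0,1)$,*

$$\lim_{\epsilon\to0}\frac{\log\operatorname{Cov}_c(\epsilon)}{\log(1/\epsilon)}=\max\Big\{1,\frac H{\log(1/c)}\Big\},\qquad H=\max_\mu\min\{h(\mu),\chi(\mu)\}.$$

*Proof.* Let $D_t=\max_{|w|=t}|f_w'|$ and $I_t=\int D_t$. Apply lemma 6.1 to the reward $\log|f_a'(x)|$. By the minimax theorem,

$$\frac1t\log I_t\to\inf_{\beta\ge1}\max_\mu\big(\beta^{-1}h(\mu)+(1-\beta^{-1})\chi(\mu)\big)=H.$$

By (2), an arc $B$ has $d^c$-diameter at most

$$C\Big(c^n+\sum_{t\le n}c^t\int_BD_t\Big).$$

Cut the circle into arcs on which the sum is at most $c^n$. This gives $\operatorname{Cov}_c(2Cc^n)\le1+\sum_{t\le n}c^{t-n}I_t$, which proves the upper bound.

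The exponent is at least $1$ because $d^c\ge\alpha_0\operatorname{dist}$. For the other lower bound, put $\varrho=1/(4\Lambda)$ and suppose $d^c(x,y)\le\alpha_0\varrho c^n$. By (2), the trajectories of $x$ and $y$ stay within $\varrho$ for $n$ steps under every word. Inductively, the lifted images of the short arc between them have length at most $\varrho$.

Bounded distortion now gives $D_n\le C/\operatorname{dist}(x,y)$ on that arc, so the integral of $D_n$ over it is at most $C$. The same bound holds for any set of $d^c$-diameter at most $\alpha_0\varrho c^n$, by taking the extreme points of its closure. Hence $\operatorname{Cov}_c(\alpha_0\varrho c^n)\ge I_n/C$. □

Since $H\ge\log\lambda>0$, the exponent is asymptotic to $H/(1-c)$ as $c\to1$. It grows in proportion to the horizon, whereas the resolution in theorem 5.1 does not depend on the horizon.

## 7 Illustration

Let $S$ be the circle, $A=\{0,1\}$, $f_a(x)=4x+b_a$, and $r(x,a)=\cos2\pi x$. This is an instance of model B, so theorems 4.1 and 5.1 hold for Lebesgue-almost every $(b_0,b_1)$.

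Here $\chi=\log4$ for every process. When $b_0=b_1=0$, the actions can add at most $\log2$ to the entropy of the state, and independent fair actions attain this. So at $b=0$ the formula gives

$$g_0=\max\Big\{\int\cos2\pi x\,d\mu:\ \mu\text{ is invariant under }x\mapsto4x,\ h(\mu)\ge\log2\Big\}.$$

The equal mixture of Lebesgue measure and the point mass at $0$ is feasible, so $g_0\ge1/2$. Only that point mass has mean reward $1$, so $g_0<1$.

Changing the controls from $0$ to $b$ moves each backward trajectory by at most $\max_a|b_a|/3$. By (4) and lemma 2.2,

$$|g^*-g_0|\le\frac{2\pi}3\max_a|b_a|.$$

Thus almost every pair of very weak controls earns nearly $g_0$, and sufficiently fine approximants report this value. In the limit, the number of available actions matters and their strength does not.

The example also shows why the qualifications in our theorems are needed. At $b=0$ the actions do nothing and almost every state earns $0$, so exceptional systems exist. For small $b$, the fixed point $-b_0/3$ earns nearly $1$, so exceptional states exist. In particular, the integral in theorem 5.1 cannot be replaced by a supremum over states.

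## 8 Conclusion

For almost every expanding MDP with finitely many actions, we have reduced the optimal long-run reward to a comparison between entropy and expansion. We have also shown that averaging over arbitrary fine partitions recovers the optimal values uniformly in the discount factor. This establishes, for these systems, the convergence sought by Ferns, Panangaden and Precup in a regime where their metric bounds give no information.

Three questions remain open. Our proof gives no rate of convergence in the mesh. It compares optimal values, and does not show that an optimal policy of the approximant remains nearly optimal when run in the exact system. Finally, it requires expansion in every direction. For hyperbolic systems, the natural candidate is the same formula with $\chi$ replaced by the sum of the positive Lyapunov exponents.

## References

Biggins, J. D. (1976). The first- and last-birth problems for a multitype age-dependent branching process. *Advances in Applied Probability*, 8.

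Colonius, F., & Kawan, C. (2009). Invariance entropy for control systems. *SIAM Journal on Control and Optimization*, 48.

Falconer, K. J. (1988). The Hausdorff dimension of self-affine fractals. *Mathematical Proceedings of the Cambridge Philosophical Society*, 103.

Ferns, N., Panangaden, P., & Precup, D. (2005). Metrics for Markov decision processes with infinite state spaces. *Proceedings of UAI*. arXiv:1207.1386.

Ferns, N., Panangaden, P., & Precup, D. (2011). Bisimulation metrics for continuous Markov decision processes. *SIAM Journal on Computing*, 40.

Hunt, B. R., Sauer, T., & Yorke, J. A. (1992). Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces. *Bulletin of the AMS*, 27.

Kawan, C. (2020). Control of chaos with minimal information transfer. arXiv preprint.

Kingman, J. F. C. (1975). The first birth problem for an age-dependent branching process. *Annals of Probability*, 3.

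Li, T.-Y. (1976). Finite approximation for the Frobenius–Perron operator: a solution to Ulam's conjecture. *Journal of Approximation Theory*, 17.

Nair, G. N., Evans, R. J., Mareels, I. M. Y., & Moran, W. (2004). Topological feedback entropy and nonlinear stabilization. *IEEE Transactions on Automatic Control*, 49.

Ortner, R. (2007). Pseudometrics for state aggregation in average reward Markov decision processes. *Proceedings of ALT*.

Ott, E., Grebogi, C., & Yorke, J. A. (1990). Controlling chaos. *Physical Review Letters*, 64.

Peres, Y., & Solomyak, B. (1996). Absolute continuity of Bernoulli convolutions, a simple proof. *Mathematical Research Letters*, 3.

Przytycki, F., & Urbański, M. (2010). *Conformal Fractals: Ergodic Theory Methods*. Cambridge University Press.

Ruelle, D. (1978). *Thermodynamic Formalism*. Addison-Wesley.

Saldi, N., Yüksel, S., & Linder, T. (2017). On the asymptotic optimality of finite approximations to Markov decision processes with Borel spaces. *Mathematics of Operations Research*, 42.

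Simon, K., Solomyak, B., & Urbański, M. (2001). Invariant measures for parabolic IFS with overlaps and random continued fractions. *Transactions of the AMS*, 353.

Tsujii, M. (2001). Fat solenoidal attractors. *Nonlinearity*, 14.

Ulam, S. M. (1960). *A Collection of Mathematical Problems*. Interscience.
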